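# The Decoding Delay of Nearly Optimal Source Codes and the Rate–Distortion–Delay Region of Parallel Gaussian Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** One message describes $N$ independent copies of a stationary source of variance $\sigma^2$ under mean squared error. An archival decoder may wait indefinitely, while a live decoder must reproduce each sample within a delay $d$. We ask what the live decoder can obtain when the archival distortion is $D$ and the rate is within $\varepsilon$ nats/sample of Shannon's $R(D)$.

For a class containing causal linear processes and finite mixing Markov chains, any fixed live distortion below $\sigma^2$ forces $\varepsilon\ge c/(N(d+1))$. For Gaussian sources with finite differential entropy rate, we find the tradeoff between the rate and the distortions at all delays. It is exact as $N\to\infty$ and within $0.254$ bits/sample for $N=1$. If reverse water-filling discards a frequency band, every fixed delay becomes useless as $\varepsilon\to0$, however large $N$ is.

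For Gaussian sources with rational spectrum, the least delay giving live distortion $\Delta\in(D,\sigma^2)$ is asymptotic to
$$\frac{\sigma^2-\Delta}{\sigma^2-D}\cdot\frac{\ln(1/\varepsilon)}{2N\varepsilon}$$
when $N\varepsilon\to0$. When $N\varepsilon\to\infty$ and a band is discarded, it is asymptotic to $\delta^*\ln(1/\varepsilon)$, with an explicit $\delta^*>0$. Between these regimes we determine it up to a constant factor.

## I. Introduction

A source code is causal if each reconstructed sample is determined by the source samples seen so far [2]. Such codes are needed when a signal is used while it is being produced. Often the same signal is also stored and read later, when delay no longer matters. One would like a single message to serve both purposes, giving a usable reconstruction quickly and reaching Shannon's rate-distortion function (RDF) eventually.

Much is known about each purpose separately. Optimal causal codes were found for memoryless sources by Neuhoff and Gilbert [2], and at high resolution by Linder and Zamir [3]. The information-theoretic causal RDF goes back to Gorbunov and Pinsker [4]. For Gauss–Markov sources it is a semidefinite program [5], and the stationarity of its realizations is treated in [6]. Limited look-ahead is studied in [7], [8]. Block codes of length $K$ for discrete memoryless sources exceed the RDF by about $(\ln K)/(2K)$ [9].

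Derpich and Østergaard [1] realized the stationary causal RDF of a Gaussian source by causal filters around an additive white Gaussian noise channel. They bounded the rate loss of causality by a space-filling term, which they assigned to the encoder, plus a filtering term, which they assigned to the decoder. They also noted that changing only the decoder's filter does not turn the Shannon-optimal system of Zamir, Kochman and Erez [10] into an optimal causal one. That system, as observed in [10], needs unbounded delay in general.

This leaves open how well *any* one encoder can serve both decoders. The question is an analogue of successive refinement [11] in which the better decoder receives more time rather than more bits. Delayed decoding of particular predictive codes is an old technique [12], but we know of no earlier determination of the tradeoff.

In this paper we obtain three main results.

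1. For a broad class of sources, not necessarily Gaussian, and any fixed number of copies, no sequence of codes approaching the RDF remains useful at a bounded delay (Theorem 1).
2. For many parallel copies of a Gaussian source with finite differential entropy rate, we determine which distortions can be achieved simultaneously at all delays (Theorem 2). A single minimum-phase pre-filter serves all the decoders.
3. For Gaussian sources with rational spectrum, we find how the least delay grows as the RDF is approached. The constant is exact in both extreme regimes, one of which includes a single scalar source (Theorem 5).

Section II gives the definitions, and Section III treats general sources. Sections IV and V describe the Gaussian region and its behaviour near the RDF. Section VI determines the least delay. Section VII gives an example and Section VIII concludes. The longer proofs are in Sections IX–XII, and the quoted results are stated in the Appendix.

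### Notation

Rates are in nats unless stated otherwise. For a function of frequency, $\int f$ means $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a function or random variable.

The unit delay is $\zeta=e^{-j\omega}$, so causal square-integrable filters form the Hardy space $H^2$. The projections $P_{\ge i}$ and $P_{\le i}$ keep the powers $\zeta^k$ with $k\ge i$ and $k\le i$. If $f\ge0$ and $f,\ln f\in L^1$, the *outer* (minimum-phase) factor of $f$ is the $\Psi\in H^2$ with $\Psi(0)>0$ for which $\ln|\Psi|^2$ is the Poisson integral of $\ln f$. On the unit circle, $|\Psi|^2=f$.

## II. Preliminaries

Let $\{x(k)\}$ be stationary, with mean zero, variance $\sigma^2<\infty$ and RDF $R(D)$. The vector $\mathbf x(k)\in\mathbb R^N$ collects $N$ independent copies. Thus $N=1$ is a scalar source, and large $N$ is the parallel-source setting mentioned in [1].

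**Definition 1.** A *code* of length $n$ consists of:

- a shared random seed $u$, independent of the source;
- a discrete message $q$, which is a function of $(\mathbf x_1^n,u)$;
- for each $d\in\{0,1,\dots,\infty\}$, a reconstruction $\mathbf y_d(1),\dots,\mathbf y_d(n)$ computed from $(q,u)$.

Each $\mathbf y_d(k)$ must also be a function of $(\mathbf x_1^{\min(k+d,n)},u)$. The rate and distortions are
$$r=\frac{H(q|u)}{Nn},\qquad D_d=\frac1{Nn}\sum_{k=1}^n \mathrm E|\mathbf x(k)-\mathbf y_d(k)|^2 .$$

For $d=0$ this is causality in the sense of [1], [2]. The definition covers every causally produced, uniquely decodable bit stream whose delay-$d$ decoder uses only the bits sent by time $k+d$.

Two conventions lose no generality. First, a reconstruction with $D_d>\sigma^2$ is replaced by zero, so every reconstruction has mean power at most $4\sigma^2$. Second, repeating a code on consecutive blocks with independent seeds preserves its distortions and does not increase its rate. Hence $n$ can be made arbitrarily large and divisible by any given integer.

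**Definition 2.** Fix $0<D<\sigma^2$. A code is *$\varepsilon$-optimal* if $D_\infty\le D$ and $r\le R(D)+\varepsilon$.

- $\Delta_d(\varepsilon)$ is the infimum of $D_d$ over all $\varepsilon$-optimal codes, with $N$ and $n$ arbitrary.
- For a target $\Delta\in(D,\sigma^2)$, $d_N(\varepsilon)$ is the least $d$ for which some $\varepsilon$-optimal code for $N$ copies has $D_d\le\Delta$.

A Gaussian source is *regular* if it has a spectral density $S$ with $\ln S\in L^1$. Then $x(k)=\sum_{i\ge0}\Omega_i\xi(k-i)$, where the innovations $\xi(k)$ are i.i.d. $\mathcal N(0,1)$ and $\Omega=\sum_i\Omega_i\zeta^i$ is the outer factor of $S$. The mean power that earlier innovations contribute to a block of length $n$ is
$$e_n^2=\frac1n\sum_{k=1}^n\sum_{i\ge k}\Omega_i^2,$$
which tends to zero.

Reverse water-filling gives
$$D=\int\min\{S,\theta\},\qquad R(D)=\frac12\int\ln\max\{1,S/\theta\}.$$
We call $\mathcal Z=\{\omega:S(\omega)<\theta\}$ the *discarded band*.

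Finally, let $\lambda_K=\frac12\ln(2\pi eG_K)$, where $G_K$ is the least normalized second moment of a $K$-dimensional lattice. Then $\lambda_1$ is approximately $0.254$ bits. By [15], $G_K$ is within a factor $1+O(1/K)$ of its value for a ball, so
$$\lambda_K=\frac{\ln K}{2K}+O(1/K).\tag{1}$$

## III. A Lower Bound to the Delay for General Sources

**Definition 3.** Suppose $x(k)=\varphi(\xi(k),\xi(k-1),\dots)$ with i.i.d. innovations $\xi(k)$. Form $\tilde\xi$ by replacing each innovation, independently with probability $\eta$, by a fresh copy. Let $\tilde x$ be the resulting source. We call $x$ *stable under resampling* if, for some constant $\kappa_0$,
$$\big\|x(0)-\mathrm E[\tilde x(0)\,|\,\xi]\big\|\le\kappa_0\eta\qquad\text{for all }\eta\in(0,1).$$

Every causal linear process with centred finite-variance innovations and square-summable coefficients qualifies, since $\mathrm E[\tilde x|\xi]=(1-\eta)x$. This includes memoryless sources and regular Gaussian sources.

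Centred functions of an irreducible aperiodic finite Markov chain also qualify. Coupling from the past [16] expresses the state through the last $T$ of a sequence of i.i.d. random maps, where $T$ has an exponential tail. The state is unchanged unless one of those maps is resampled, so $\kappa_0=2\|x(0)\|_\infty\|T\|$ works.

**Theorem 1.** *Let the source be stable under resampling, and let $0<D<\Delta<\sigma^2$. There is $c>0$, depending only on the source, $D$ and $\Delta$, such that every $\varepsilon$-optimal code with $D_d\le\Delta$ satisfies*
$$\varepsilon\ge\frac{c}{N(d+1)}.$$

The proof is in Section IX. For fixed $N$ and $d$, the theorem says that $D_d\to\sigma^2$ along any sequence of codes approaching the RDF. In the limit, the live decoder does no better than one that receives nothing.

## IV. The Rate–Distortion–Delay Region

From now on the source is Gaussian and regular. A *profile* is an even measurable function $m:[-\pi,\pi]\to[0,1]$. It represents the fraction of the source power that the message reveals at each frequency. Define
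$$\mathcal R(m)=-\frac12\int\ln(1-m),\qquad \Gamma_\infty(m)=\int mS,$$
and, for finite $d$,
$$\Gamma_d(m)=\inf_h\int m\,|\Omega-h|^2,\tag{2}$$
where $h$ ranges over finite linear combinations of the powers $\zeta^i$ with $i<-d$. Each $\Gamma_d$ is nondecreasing and positively homogeneous in $m$.

**Lemma 1.** *Let $d<\infty$. If $\ln m\notin L^1$, then $\Gamma_d(m)=0$. Otherwise, with $\Psi$ the outer factor of $m$,*
$$\Gamma_d(m)=\|P_{\ge-d}(\Omega\bar\Psi)\|^2=\|P_{\le d}(\bar\Omega\Psi)\|^2>0.\tag{3}$$

*Proof.* In the first case the admissible $h$ are dense in $L^2(m\,d\omega)$, by Appendix A.

In the second case the integral in (2) equals $\|\Omega\bar\Psi-h\bar\Psi\|^2$. By Appendix A, the functions $h\bar\Psi$ are dense in the closed span of $\{\zeta^i:i<-d\}$. This gives (3). If (3) vanished, $\Omega$ would be orthogonal to $\zeta^i\Psi$ for all $i\ge0$, and hence to $H^2$, which is impossible. ∎

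**Theorem 2.** *Let the source be Gaussian and regular.*

*(a) For every code there is a profile $m$ such that*
$$r\ge\mathcal R(m),\qquad D_d\ge\sigma^2-\Gamma_d(m)\quad\text{for all }d\in\{0,1,\dots,\infty\}.\tag{4}$$

*(b) Let $\mathcal R(m)<\infty$. Fix $N\ge1$, integers $1\le a\le B$, a finite set of finite delays, and $\eta>0$. There is a code with*
$$r\le\mathcal R(m)+\lambda_{NB}+\eta,\qquad D_\infty\le\sigma^2-\Gamma_\infty(m)+\eta,$$
*which for every $d$ in that set satisfies*
$$D_{d+a-1}\le\sigma^2-\frac aB\,\Gamma_d(m)+\eta.$$

The proof is in Section X. With $a=B=1$, the theorem shows that (4) is the exact region as $N\to\infty$. For a single source it is attained with $0.254$ additional bits/sample.

Keeping only $d=\infty$ gives reverse water-filling, and keeping only $d=0$ gives a form of the problem treated in [1]. Expression (3) is the gain of a classical fixed-lag Wiener smoother. Part (a) says that no nonlinear or time-varying code improves on the tradeoff between delays that such smoothers offer.

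*Remark 1.* The code in (b) emits one lattice point every $B$ time steps. Prefix coding each point, given the earlier points and the dither, costs at most $1/(NB)$ further bits/sample. This is absorbed by the error term in (1), so Theorems 3–5 also hold for causally produced bit streams.

## V. Codes Close to Shannon's RDF

Let $m^*=(1-\theta/S)_+$ be the water-filling profile.

**Lemma 2.** *The profile that Theorem 2(a) assigns to an $\varepsilon$-optimal code satisfies*
$$\frac12\int(m-m^*)^2+\int_{\mathcal Z}(1-S/\theta)\,m\le2\varepsilon.\tag{5}$$

*Proof.* Put $\phi(m)=-\ln(1-m)+S(1-m)/\theta$. By (4), $\int\phi(m)\le\int\phi(m^*)+2\varepsilon$. At each frequency, $\phi''\ge1$ and $\phi'(m^*)=(1-S/\theta)_+$. Taylor's formula gives (5). ∎

For achievability we use the profiles $m_s=m^*+s(1-m^*)$, with $0<s\le1/2$. They satisfy
$$\mathcal R(m_s)<R(D)+s,\qquad \sigma^2-\Gamma_\infty(m_s)=(1-s)D,\qquad m_s\ge m^*+s1_{\mathcal Z}.\tag{6}$$
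Theorem 2(b), with $N$ large, therefore gives
$$\Delta_d(\varepsilon)\le\sigma^2-\Gamma_d(m_\varepsilon)\qquad(0<\varepsilon\le1/2).\tag{7}$$

### A. Fixed delay

**Theorem 3.** *For a regular Gaussian source and every finite $d$,*
$$\lim_{\varepsilon\to0}\Delta_d(\varepsilon)=\sigma^2-\Gamma_d(m^*).$$
*This limit equals $\sigma^2$ if and only if $\ln m^*\notin L^1$. In particular, it equals $\sigma^2$ whenever $\mathcal Z$ has positive measure.*

*Proof.* The upper bound follows from (7) and $m_\varepsilon\ge m^*$.

By (5), the profiles of $\varepsilon$-optimal codes converge to $m^*$ in measure. Dominated convergence gives $\int m|\Omega-h|^2\to\int m^*|\Omega-h|^2$ for each $h$. Hence $\limsup\Gamma_d(m)\le\Gamma_d(m^*)$, which is the lower bound. Lemma 1 gives the last two assertions. ∎

So parallel sources do not remove the obstruction once water-filling discards a band. This holds even if the band is narrow and carries almost no power.

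### B. Logarithmic delay

Define
$$\tau(\omega)=\frac1{8\pi}\int_{\mathcal Z}\frac{d\nu}{\sin^2\frac{\omega-\nu}2}\in[0,\infty],\qquad G(\delta)=\int_{\{\tau<\delta\}}(S-\theta)_+ ,\tag{8}$$
where $d\nu$ is unnormalized Lebesgue measure. By Bode's gain–phase relation, $\tau$ is the group delay of the minimum-phase filter that attenuates the power on $\mathcal Z$ by a factor $e$ and leaves the other frequencies unchanged.

**Theorem 4.** *Let the source be Gaussian and regular, with $\ln|S-\theta|\in L^1$. Let $\varepsilon\to0$ and $d/\ln(1/\varepsilon)\to\delta\in(0,\infty)$, where $\{\tau=\delta\}$ has measure zero. Then*
$$\Delta_d(\varepsilon)\to\sigma^2-G(\delta).$$

The proof is in Section XI. The limit is the distortion obtained if each retained frequency $\omega$ is unavailable until delay $\tau(\omega)\ln(1/\varepsilon)$, and is available at full archival quality afterwards.

## VI. The Least Delay

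Suppose that $S$ is rational. Then $S$ is bounded, and $\ln S$ and $\ln|S-\theta|$ are integrable.

If $\mathcal Z$ is nonempty, it is a finite union of arcs. On each arc complementary to its closure, $\tau$ is positive, strictly convex, and unbounded at the endpoints. Hence $G$ is continuous, and it increases strictly from $0$ towards $\sigma^2-D$ on $[\min\tau,\infty)$. Let $\delta^*>0$ be the unique solution of
$$G(\delta^*)=\sigma^2-\Delta .$$
If $\mathcal Z$ is empty, then $G(\delta)=\sigma^2-D$ for all $\delta>0$, and we put $\delta^*=0$.

**Theorem 5.** *Let the source be Gaussian with rational spectral density. Let $0<D<\Delta<\sigma^2$ and*
$$\alpha=\frac{\sigma^2-\Delta}{\sigma^2-D}.$$
*Let $\varepsilon\to0$, with $N$ allowed to depend on $\varepsilon$.*

*(i) If $N\varepsilon\to0$, in particular if $N=1$, then*
$$d_N(\varepsilon)\sim\alpha\,\frac{\ln(1/\varepsilon)}{2N\varepsilon}.$$

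*(ii) If $N\varepsilon\to\infty$, then $d_N(\varepsilon)/\ln(1/\varepsilon)\to\delta^*$.*

*(iii) If $N\varepsilon\to\kappa\in(0,\infty)$, then every limit point of $d_N(\varepsilon)/\ln(1/\varepsilon)$ lies between $\max\{\delta^*,\alpha/(2\kappa)\}$ and $\delta^*+1/(2\kappa)$.*

The proof is in Section XII.

The two causes of rate loss identified in [1] reappear here as two causes of delay. Quantization gives (i). Its cost is shared among parallel sources, and it depends on the spectrum only through $\sigma^2$. Filtering gives (ii). Its cost cannot be shared, and it depends on the geometry of the discarded band.

## VII. Example

Let $x(k)=\rho x(k-1)+\xi(k)$, with $0<\rho<1$. Then $\Omega=1/(1-\rho\zeta)$ and $P_{\ge0}(\Omega\bar\Psi)=\Psi(\rho)\Omega$. The Poisson kernel at $\rho$ is $S/\sigma^2$, so Lemma 1 gives
$$\frac{\Gamma_0(m)}{\sigma^2}=\exp\int\frac S{\sigma^2}\ln m,\qquad \frac{\Gamma_\infty(m)}{\sigma^2}=\int\frac S{\sigma^2}\,m.\tag{9}$$
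The causal decoder obtains the geometric mean of the profile under the normalized spectrum. The archival decoder obtains its arithmetic mean.

A band is discarded exactly when $R(D)<\ln(1+\rho)$. For the source with $\rho=0.9$ used in [1], this means rates below about $0.926$ bits/sample.

In that range, let $\chi=\int_{\mathcal Z}S/\sigma^2$ be the fraction of power discarded. Then
$$\sigma^2-\Delta_0(\varepsilon)=\Theta(\varepsilon^{\chi}).$$
The lower bound follows from (6), (7) and (9). For the upper bound, put $v=1-S/\theta$. Jensen's inequality and (5) give
$$\int_{\mathcal Z}\frac S{\sigma^2}\ln(vm)\le\chi\ln\frac{2\theta\varepsilon}{\chi\sigma^2}.$$
Now use (9), the integrability of $\ln v$ on $\mathcal Z$, and $m\le1$ elsewhere.

If the retained band is $|\omega|<\omega_c$, then (8) evaluates there to
$$\tau(\omega)=\frac{\sin\omega_c}{2\pi(\cos\omega-\cos\omega_c)}.$$
For $\rho=0.9$ and $\omega_c=\pi/4$, we get $D\approx0.89$, $\tau(0)\approx0.38$ and $\chi\approx0.08$. With so small an exponent, the convergence in Theorem 3 is slow. For this source, filtering alone imposes only a short delay at moderate values of $\varepsilon$.

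## VIII. Conclusions

For a fixed number of sources that are stable under resampling, approaching the RDF is incompatible with useful decoding at a bounded delay. For regular Gaussian sources we found the whole tradeoff in the limit of many parallel copies. For rational spectra we found the asymptotics of the least delay when either quantization or filtering dominates. The exact constant when $N\varepsilon$ has a finite positive limit remains open, as does the exact region for a single source.

## IX. Proof of Theorem 1

We perturb the source at sparse random times. Near-optimality limits the resulting uncertainty about the message to $O(\eta)$ per sample. A live reconstruction that reacts to the perturbations creates uncertainty of order $\eta\ln(1/(NL\eta))$, where $L$ is a fixed multiple of $d+1$. Resampling and influences are standard tools in the analysis of Boolean functions [22].

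Fix integers $J,L$, a level $M$, and $\mu\in(0,1/2]$, all to be chosen below. Put $\eta=\mu/(NL)$ and suppose that $\varepsilon\le\eta$. Take $n$ divisible by $L$, and resample the innovations of all copies as in Definition 3.

**Step 1: uncertainty about the message.** Let $y$ be a coordinate of the archival reconstruction, and let $x,\tilde x$ be the corresponding samples. Then
$$\mathrm E(\tilde x-y)^2-\mathrm E(x-y)^2=2\,\mathrm E\big[(x-\mathrm E[\tilde x|\xi])\,y\big]\le2\kappa_0\eta\|y\|.$$
So $\mathbf y_\infty$ reproduces $\tilde{\mathbf x}$ with distortion at most $D+4\kappa_0\sigma\eta$.

The process $\tilde{\mathbf x}$ has the law of the source. The rate-distortion converse and convexity of $R$ give
$$I(\tilde\xi;q|u)\ge Nn\,R(D+4\kappa_0\sigma\eta)\ge Nn\,(R(D)-C_0\eta),$$
where $C_0$ depends only on the source and $D$. Therefore
$$H(q|\tilde\xi,u)\le Nn(1+C_0)\eta.\tag{10}$$

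**Step 2: influences.** Divide $\{1,\dots,n\}$ into blocks of length $L$. Let $\xi_b$ be the $NL$ innovations of block $b$, and let $\xi_{<b}$ be all earlier ones. Let $Y_b$ list the vectors $\mathbf y_d(k)$ for which both $k$ and $k+d$ lie in block $b$. It is a function of $(q,u)$, and also of $(\xi_{<b},\xi_b,u)$. Hence
$$H(q|\tilde\xi,u)\ge\sum_bH(Y_b\,|\,\tilde\xi,u,\xi_{<b}).\tag{11}$$

The pair $(\xi,\tilde\xi)$ is exchangeable. Under the conditioning in (11), $\xi_b$ is therefore obtained from $\tilde\xi_b$ by resampling. Let $\pi_b$ be the conditional probability that $Y_b$ differs from the value it would take if $\xi_b=\tilde\xi_b$. Since $\pi_b\le NL\eta=\mu$, the $b$-th term of (11) is at least
$$\mathrm E[\pi_b\ln(1/\pi_b)]\ge\ln(1/\mu)\,\mathrm E\pi_b.$$

For an innovation $i$ in block $b$, let $\iota_i$ be the probability that resampling it alone changes $Y_b$. Counting only the outcomes with exactly one resampled innovation in the block gives
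$$\mathrm E\pi_b\ge\eta(1-\eta)^{NL-1}\sum_{i\in b}\iota_i\ge\frac\eta2\sum_{i\in b}\iota_i.$$
By (10) and (11), the average $\bar\iota$ of the $Nn$ influences satisfies
$$\bar\iota\le\frac{2(1+C_0)}{\ln(1/\mu)}.\tag{12}$$

**Step 3: small influences give small gain.** Fix a copy and a time $k$ such that $k-J+1,\dots,k+d$ lie in one block. Write $x,y$ for the source sample and its live reconstruction. Resample that copy's innovations at times $k-J+1,\dots,k$, obtaining $x',y'$, and let $A=\{y\ne y'\}$. Resampling them one at a time shows that $\mathrm P(A)$ is at most the sum of their $J$ influences.

By exchangeability, $\mathrm E[(x-x')y1_{A^c}]=0$ and $\|x'1_A\|=\|x1_A\|$. Also $\mathrm E[x'y]\le\beta_J\|y\|$, where
$$\beta_J=\big\|\mathrm E[x(0)\,|\,\xi(i),\,i\le-J]\big\|.$$
By reverse martingale convergence and the zero–one law, $\beta_J\to0$.

It follows that $\mathrm E[xy]\le(\beta_J+2\|x1_A\|)\|y\|$, and so
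$$2\mathrm E[xy]-\mathrm Ey^2\le2\beta_J^2+8\,\mathrm E[x^2;|x|>M]+8M^2\,\mathrm P(A).$$
The left side never exceeds $\sigma^2$, and at most a fraction $(d+J)/L$ of the times was excluded. Averaging over copies and times gives
$$\sigma^2-D_d\le2\beta_J^2+8\,\mathrm E[x^2;|x|>M]+8M^2J\bar\iota+\sigma^2\frac{d+J}L.$$

Choose $J$ and $M$ large, then $\mu$ small using (12), and finally $L=L_0(d+1)$ with $L_0$ large. Each of the four terms can be made smaller than $(\sigma^2-\Delta)/4$, with $J,M,\mu,L_0$ independent of $N$ and $d$. This contradicts $D_d\le\Delta$. Hence $\varepsilon>\mu/(L_0N(d+1))$. ∎

## X. Proof of Theorem 2

### A. Converse

For each copy, define
$$\Xi(\omega)=n^{-1/2}\sum_{k=1}^n\xi(k)\zeta^k,\qquad \hat\Xi=\mathrm E[\Xi\,|\,q,u].$$
Let $\bar{\mathrm E}$ denote expectation averaged over the copies, and put $m_n=\bar{\mathrm E}|\hat\Xi|^2$. Since $\mathrm E|\Xi|^2=1$, this is a profile, and $1-m_n=\bar{\mathrm E}|\Xi-\hat\Xi|^2$.

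Let $\Sigma$ be the covariance of $\xi_1^n-\mathrm E[\xi_1^n|q,u]$, averaged over the copies. The Gaussian entropy bound and concavity of $\ln\det$ give $nr\ge-\frac12\ln\det\Sigma$.

For every $\omega$, the Fourier vectors at the frequencies $\omega+2\pi l/n$, $0\le l<n$, form an orthonormal basis. Hadamard's inequality in this basis gives
$$\ln\det\Sigma\le\sum_l\ln\big(1-m_n(\omega+2\pi l/n)\big).$$
Integrating over $\omega$, we obtain
$$r\ge\mathcal R(m_n).\tag{13}$$

Now fix $d$, and put
$$Y=n^{-1/2}\sum_{k=1}^ny_d(k)\zeta^k,\qquad g=\bar{\mathrm E}[Y\bar\Xi],\qquad s=\bar{\mathrm E}|Y|^2.$$
Since $Y$ is a function of $(q,u)$, we may replace $\Xi$ by $\hat\Xi$ in $g$. Cauchy–Schwarz then gives $|g|^2\le m_ns$.

Since $y_d(k)$ is independent of the innovations after time $k+d$, the function $g$ contains no power $\zeta^i$ with $i<-d$. Thus $\int g\bar h=0$ for every $h$ allowed in (2). For $d=\infty$, take $h=0$.

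The number $\int g\bar\Omega$ equals $\frac1n\sum_k\bar{\mathrm E}[x(k)y_d(k)]$, except for the contribution of the innovations before time $1$. That contribution has modulus at most $2\sigma e_n$. Therefore
$$\sigma^2-D_d\le\int\big(2\sqrt{m_ns}\,|\Omega-h|-s\big)+4\sigma e_n\le\int m_n|\Omega-h|^2+4\sigma e_n.\tag{14}$$

Let $n\to\infty$ by repeating the code, and let $m$ be a weak-$*$ subsequential limit of $m_n$ in $L^\infty$. It does not depend on $d$.

The functional $\mathcal R$ is convex and, by Fatou's lemma, lower semicontinuous in $L^2$. It is therefore weakly lower semicontinuous, and (13) gives $r\ge\mathcal R(m)$. Since $|\Omega-h|^2\in L^1$, (14) also passes to the limit. Taking the infimum over $h$ proves (4).

### B. Achievability

Raising $m$ to $\max\{m,s\}$ does not decrease any $\Gamma_d$, and changes $\mathcal R$ by $o(1)$ as $s\to0$. Lowering it to $\min\{m,1-s\}$ does not increase $\mathcal R$, and retains at least a fraction $1-s$ of each $\Gamma_d$. So we may assume that $m$ is bounded away from $0$ and $1$.

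Let $\Psi$ and $\Phi$ be the outer factors of $m$ and $1/(1-m)$, and put $C=\Psi\Phi$. Then
$$1+|C|^2=|\Phi|^2,\qquad \frac12\int\ln(1+|C|^2)=\mathcal R(m).$$
Filter $\xi$ by $C$, add independent white noise of unit variance, and apply a filter $W$. The resulting mean squared error is
$$\|\Omega-WC\|^2+\|W\|^2=\sigma^2-2\,\mathrm{Re}\int W\Phi\,\overline{\Omega\bar\Psi}+\|W\Phi\|^2.\tag{15}$$
By Appendix A and (3), its infimum over real finite impulse response (FIR) filters $W$ with look-ahead $d$ is $\sigma^2-\Gamma_d(m)$. This includes $d=\infty$. Fix a nearly optimal $W_d$ for each required delay and for $d=\infty$.

Since $\Omega$ is outer, there is a real causal FIR filter $A$ with $A\Omega$ arbitrarily close to $C$ in $L^2$. Replacing $C$ by $A\Omega$ changes each of the finitely many errors (15) arbitrarily little. The same holds for $\int\ln(1+|C|^2)$, because its integrand is Lipschitz in $|C|$.

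The encoder applies $A$ to each copy, setting the first $\deg A$ outputs to zero. Every $B$ time steps it quantizes the $NB$ new values with an independently and subtractively dithered optimal lattice, scaled to unit noise variance. By Appendix B, the noise is white and independent of the source. By Appendices A and B,
$$\limsup_{n\to\infty} r\le\frac12\int\ln(1+|A|^2S)+\lambda_{NB}.$$

The archival decoder applies $W_\infty$. At time $k$, the filter $W_d$ needs the quantized samples up to time $k+d$. These are determined by time $k+d+a-1$ for a fraction $a/B$ of the times $k$. The live decoder applies $W_d$ at those times and outputs zero otherwise. All decoders output zero near the ends of $\{1,\dots,n\}$, at a cost of $O(1/n)$. This proves (b). ∎

## XI. Proof of Theorem 4

For $t>0$, let $F_t$ be the outer factor of $\exp(-t1_{\mathcal Z})$.

**Lemma 3.** *Let $h\in L^2$, $t\to\infty$ and $d/t\to\delta\in(0,\infty)$. Then*
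$$\int_{\{\tau<\delta\}}|h|^2\le\liminf\|P_{\le d}(F_th)\|^2\le\limsup\|P_{\le d}(F_th)\|^2\le\int_{\{\tau\le\delta\}}|h|^2.$$

*Proof.* First let $h$ be a polynomial in $\zeta$, and write $F_th=\sum_{k\ge0}c_k\zeta^k$. Let $\mu_t$ put mass $|c_k|^2$ at $k/t$. For $s>0$ and $\varrho^2=e^{-s/t}$, its Laplace transform is
$$\sum_k|c_k|^2e^{-sk/t}=\int|F_t(\varrho\zeta)|^2\,|h(\varrho\zeta)|^2.$$
The Poisson formula gives
$$-\ln|F_t(\varrho\zeta)|^2=\frac{t(1-\varrho^2)}{2\pi\varrho}\int_{\mathcal Z}\frac{d\nu}{(1-\varrho)^2/\varrho+4\sin^2\frac{\omega-\nu}2}.$$
We have $t(1-\varrho^2)/\varrho\to s$. By monotone convergence, the right side tends to $s\tau(\omega)$ for every $\omega$.

Since $|F_t|\le1$, the Laplace transforms tend to $\int e^{-s\tau}|h|^2$. By the continuity theorem for Laplace transforms [21, §XIII.1],
$$\mu_t[0,a]\to\int_{\{\tau\le a\}}|h|^2$$
at every continuity point $a$ of the limit. This proves the lemma for polynomials.

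Multiplying $h$ by $\zeta^{-i}$ only shifts $d$ by $i$, so the lemma holds for trigonometric polynomials. These are dense in $L^2$, and the maps $h\mapsto P_{\le d}(F_th)$ are contractions. The general case follows. ∎

Now put $t=\ln(1/\varepsilon)$.

**Achievability.** Let $\Psi_0$ be the outer factor of $m^*+1_{\mathcal Z}$. It exists because $\ln S$ and $\ln|S-\theta|$ are integrable. The outer factor of $m^*+\varepsilon1_{\mathcal Z}$ is $F_t\Psi_0$. By (6), (3) and Lemma 3 with $h=\Psi_0\bar\Omega$,
$$\liminf\Gamma_d(m_\varepsilon)\ge G(\delta).\tag{16}$$
Together with (7), this gives the upper bound on $\Delta_d(\varepsilon)$.

**Converse.** For each $\varepsilon$, let $m$ satisfy (5). We must show that $\limsup\Gamma_d(m)\le G(\delta)$. By Lemma 1, we may assume that $m$ has an outer factor $\Psi$.

Fix $\vartheta\in(0,1)$. Let $m'=\min\{m,\varepsilon^\vartheta\}$ on $\mathcal Z$ and $m'=m$ elsewhere. Let $\Psi'$ be the outer factor of $m'$.

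Put $v=1-S/\theta$ on $\mathcal Z$. By (5) and Markov's inequality, the normalized measure of $\{m\ne m'\}$ is at most
$$\int_{\mathcal Z}1\{v\le\varepsilon^{(1-\vartheta)/2}\}+2\varepsilon^{(1-\vartheta)/2}.$$
This is $o(1/t)$, because $\ln v$ is integrable on $\mathcal Z$. Since $0\le\ln(m/m')\le t$, we get $\int\ln(m/m')\to0$.

The outer function $V=\Psi'/\Psi$ therefore satisfies $|V|\le1$ and $V(0)\to1$. Hence $\|V-1\|^2\le2-2V(0)\to0$. Dominated convergence gives $\|\Omega(\Psi-\Psi')\|\to0$, and then (3) gives
$$\Gamma_d(m)-\Gamma_d(m')\to0.$$

Write $\Psi'=F_{\vartheta t}U$, where $U$ is causal and $|U|\le1$. Causality gives $P_{\le d}(Uf)=P_{\le d}(UP_{\le d}f)$, so $\|P_{\le d}(Uf)\|\le\|P_{\le d}f\|$ for every $f\in L^2$. Split $\bar\Omega$ over $T=\{\tau\le\delta/\vartheta\}$ and its complement:
$$\sqrt{\Gamma_d(m')}\le\Big(\int_TSm\Big)^{1/2}+\big\|P_{\le d}(F_{\vartheta t}\bar\Omega1_{T^c})\big\|.$$
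The last term tends to zero by Lemma 3. By (5), $\int_TSm\to\int_T(S-\theta)_+$. Letting $\vartheta\uparrow1$ gives
$$\limsup\Gamma_d(m)\le\int_{\{\tau\le\delta\}}(S-\theta)_+=G(\delta).\qquad∎$$

## XII. Proof of Theorem 5

Throughout, $t=\ln(1/\varepsilon)$. The main step is the following converse.

**Lemma 4.** *Let the source be Gaussian and regular, with $S\le\bar S<\infty$. Let $\varepsilon\to0$ with $N\varepsilon$ bounded, and let $d=\lfloor pt/(2N\varepsilon)\rfloor$ for a fixed $p>0$. Then $\varepsilon$-optimal codes satisfy*
$$\limsup(\sigma^2-D_d)\le p\,(\sigma^2-D).$$

*Proof.* Fix $\eta\in(0,1)$ and put $L=\lceil\eta d\rceil$. Then $L\to\infty$ and $\ln(NL)\sim t$. Take $n$ divisible by $L$ and so large that $e_n^2\le2\theta\eta\varepsilon$. Put $\beta=\bar S/\theta\ge1$.

**Step 1: the posterior is nearly Gaussian.** Let $\Lambda_n$ be the $n\times n$ lower triangular matrix with entries $\Omega_{k-i}$. Its operator norm is at most $\sqrt{\bar S}$. Let $J_n$ be the Toeplitz matrix with symbol $\max\{1,S/\theta\}$. Then $I\preceq J_n\preceq\beta I$, and $\ln\det J_n\ge2nR(D)$ by Appendix A.

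The Toeplitz matrix of $S$ exceeds $\Lambda_n^T\Lambda_n$ by a positive semidefinite matrix of trace $ne_n^2$. Also $\int(1-S/\theta)_+=1-D/\theta$. Hence
$$J_n=\theta^{-1}\Lambda_n^T\Lambda_n+V_n,\qquad V_n\succeq0,\qquad \operatorname{tr}V_n=n\Big(1-\frac{D-e_n^2}\theta\Big).\tag{17}$$

Condition on $q$, $u$ and the innovations before time $1$. Compare the posterior of the $Nn$ innovations at times $1,\dots,n$ with a reference Gaussian law. The reference has the same mean, independent copies, and covariance $J_n^{-1}$ in each copy.

Let $\Sigma\preceq I$ be the expected posterior covariance of one copy, averaged over the copies. The archival distortion gives $\operatorname{tr}(\Lambda_n\Sigma\Lambda_n^T)\le nD$. By (17), $\operatorname{tr}(J_n\Sigma)\le n(1+e_n^2/\theta)$. The expected relative entropy of the posterior from the reference is therefore at most
$$Nnr-\frac N2\ln\det J_n+\frac N2\big(\operatorname{tr}(J_n\Sigma)-n\big)\le(1+\eta)Nn\varepsilon.\tag{18}$$

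Use the chain rule in time order to write this relative entropy as $\sum_kc_k$, with $c_k\ge0$. For a time interval $\mathcal I$, the sum $c(\mathcal I)=\sum_{k\in\mathcal I}c_k$ is the expected relative entropy between the two laws of the innovations in $\mathcal I$, given $q$, $u$ and all earlier innovations.

The reference conditional law is Gaussian with a nonrandom covariance. In each copy, that covariance lies between $J_{|\mathcal I|}^{-1}$ and $I$, because these bound the covariances obtained by conditioning on all other times and on none.

**Step 2: few segments are informative.** Divide time into segments of length $L$. For segment $b$, define:

- $X_b$ and $Y_b$, its source samples and their live reconstructions;
- $\mathcal F_b$, the seed together with all innovations before the segment;
- $\mathcal I_b$, the segment extended by the next $d$ times and truncated at $n$.

Given $\mathcal F_b$, the innovations in $\mathcal I_b$ have the standard Gaussian law $\gamma$, and they determine $Y_b$. Let $A$ be the set of their values that yield the realized $Y_b$, and put $\ell_b=-\ln\gamma(A)$.

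Average both conditional laws over $q$, given $(\mathcal F_b,Y_b)$. The posterior becomes $\gamma(\cdot|A)$. The reference becomes $f\gamma$, a mixture of Gaussians with a common covariance $\succeq I/\beta$. Thus $f$ is smooth, positive and satisfies $\nabla^2\ln f\succeq-\beta I$. Joint convexity of relative entropy gives
$$c(\mathcal I_b)\ge\mathrm E\big[\ell_b-\mathrm E_{\gamma(\cdot|A)}\ln f\big],$$
and the bracket is a relative entropy, hence nonnegative.

Suppose $\ell_b>0$. By Appendix C, for $s\ge\ell_b/2$,
$$\gamma(\ln f>s\,|\,A)\le e^{s_0-s},\qquad s_0=\ell_b-\tfrac12\ln\ell_b+\ln(\sqrt2C_1\beta).$$
Since $s_0\ge\ell_b/2$, integrating this tail gives $\mathrm E_{\gamma(\cdot|A)}\ln f\le s_0+1$. Therefore
$$c(\mathcal I_b)\ge\mathrm E\big(\tfrac12\ln\ell_b-C_2\big)_+,\tag{19}$$
where $C_2$ depends only on $\beta$.

Call segment $b$ *active* if $\ell_b\ge\eta NL$. Let $\bar p$ be the probability of this event, averaged over $b$. Each time belongs to at most $2+d/L$ of the intervals $\mathcal I_b$. So (18) and (19) give
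$$\bar p\,\big(\tfrac12\ln(\eta NL)-C_2\big)\le(1+\eta)(d+2L)N\varepsilon,$$
and hence
$$\bar p\le(1+\eta)(1+2\eta)\,p+o(1).\tag{20}$$

**Step 3: inactive segments give little gain.** The quantity $\sigma^2-D_d$ is the average over $b$ of
$$\frac1{NL}\,\mathrm E\big[|X_b|^2-|X_b-Y_b|^2\big].\tag{21}$$
In each copy, $X_b$ is $\Lambda_L$ applied to the segment's innovations, plus an $\mathcal F_b$-measurable term of mean power $e_L^2$.

Let $z$ be the mean of $\gamma(\cdot|A)$. Jensen's inequality gives
$$e^{-\ell_b}e^{|z|^2}\le\mathrm E_\gamma e^{\langle z,\xi\rangle}=e^{|z|^2/2},$$
so $|z|^2\le2\ell_b$.

Given $(\mathcal F_b,Y_b)$, the expectation of the bracket in (21) is at most $|\mathrm E[X_b|\mathcal F_b,Y_b]|^2$. Activity is determined by $(\mathcal F_b,Y_b)$. Inactive segments therefore contribute at most $4\bar S\eta+2e_L^2$ to (21).

**Step 4: active segments give at most the archival gain.** Given $(q,\mathcal F_b)$, the vector $Y_b$ is fixed. Then $|X_b-Y_b|$ is a $\sqrt{\bar S}$-Lipschitz function of the segment's innovations. Under the reference law, its mean square is at least
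$$N\operatorname{tr}(\Lambda_LJ_L^{-1}\Lambda_L^T)=N\theta\operatorname{tr}(I-J_L^{-1}V_L)\ge NL(D-e_L^2),$$
by (17) and $J_L^{-1}\preceq I$.

By Gaussian concentration, for large $L$ the event
$$\mathcal B_b=\{|X_b-Y_b|^2<(1-\eta)DNL\}$$
has reference probability at most $e^{-c'NL}$. Here $c'>0$ depends only on $\eta$, $D$ and $\bar S$. The binary data-processing inequality and (18) bound its true probability, averaged over $b$, by
$$\frac{(1+\eta)NL\varepsilon+\ln2}{c'NL}=o(1).$$
Moreover, $|X_b|^2/(NL)$ has mean $\sigma^2$ and variance at most $2\bar S^2/(NL)$. So active segments contribute at most $\bar p\,(\sigma^2-(1-\eta)D)+o(1)$ to the average of (21).

Add the two contributions, apply (20), and let $\eta\to0$. ∎

**Lower bounds in Theorem 5.** A reconstruction with delay $d$ is admissible at every larger delay.

If $0<\delta<\delta^*$, Theorem 4 excludes the delay $\lfloor\delta t\rfloor$ for small $\varepsilon$, whatever $N$ is. If $N\varepsilon$ is bounded and $0<p<\alpha$, Lemma 4 excludes the delay $\lfloor pt/(2N\varepsilon)\rfloor$. These two facts give the lower bounds in (i)–(iii).

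**Upper bounds in Theorem 5.** Fix a small $\eta>0$. Use the profile $m_{\eta\varepsilon}$ and the block length
$$B=\Big\lceil\frac{t}{2(1-2\eta)N\varepsilon}\Big\rceil .$$
By (1), $\lambda_{NB}\le(1-2\eta+o(1))\varepsilon$. By (6), Theorem 2(b) then yields $\varepsilon$-optimal codes for small $\varepsilon$, provided its tolerance is chosen small enough.

For $\delta>0$, put $d_0=\lceil\delta t\rceil$. Since $\ln(1/(\eta\varepsilon))\sim t$, (16) gives
$$\liminf\Gamma_{d_0}(m_{\eta\varepsilon})\ge G(\delta).$$

For (ii) and (iii), take $\delta>\delta^*$ and $a=B$. Then $G(\delta)>\sigma^2-\Delta$, so $d_N(\varepsilon)\le d_0+B-1$ for small $\varepsilon$. Let $\delta\downarrow\delta^*$ and $\eta\to0$.

For (i), choose $\delta$ with $G(\delta)>(1-\eta)(\sigma^2-D)$, and take $a=\lceil\alpha B/(1-\eta)\rceil$. This is at most $B$ when $\eta\le1-\alpha$. For small $\varepsilon$ we have $\frac aB\Gamma_{d_0}(m_{\eta\varepsilon})>\sigma^2-\Delta$, so $d_N(\varepsilon)\le d_0+a-1$. Since $N\varepsilon\to0$, we have $d_0=o(B)$. Letting $\eta\to0$ completes the proof. ∎

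## XIII. Appendix

**A. Theorems of Szegő and Beurling** [19], [20]. Let $0\le f\in L^1$.

- If $\ln f\notin L^1$, then for every integer $k$ the span of $\{\zeta^i:i<k\}$ is dense in $L^2(f\,d\omega)$.
- If $\ln f\in L^1$ and $\Psi$ is the outer factor of $f$, the polynomial multiples of $\Psi$ are dense in $H^2$.
- If $\ln f\in L^1$ and $T_n$ is the $n\times n$ Toeplitz matrix with symbol $f$, then $\frac1n\ln\det T_n\ge\int\ln f$, with equality in the limit $n\to\infty$.

**B. Dithered lattice quantization** [13], [14]. A subtractively dithered lattice quantizer with input $v$ has output $w=v+e$. The error $e$ is uniform on the Voronoi cell and independent of the source. The entropy of the lattice point given the dither is $h(w)-h(e)$. This applies also to products of lattices.

For an optimal $K$-dimensional lattice, $e$ is white. At unit variance, its entropy per dimension is $\frac12\ln(2\pi e)-\lambda_K$.

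**C. The Eldan–Lee inequality** [17], **in Lehec's sharp form** [18]. There is an absolute constant $C_1\ge1$ with the following property. Let $\gamma$ be a standard Gaussian measure in any dimension. Let $f>0$ be smooth, with $\mathrm E_\gamma f=1$ and $\nabla^2\ln f\succeq-\beta I$ for some $\beta\ge1$. Then
$$\gamma(\ln f>s)\le\frac{C_1\beta\,e^{-s}}{\sqrt s}\qquad\text{for all }s>0.$$
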